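\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pred}[1]{\boldsymbol{1}[#1]}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\tv}[1]{\nrm{#1}_{\mathsf{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sign}

\title{The sharp price of limited independence\\ in aggregating expert advice}
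\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the prediction of a binary label from experts who are only $k$-wise independent given the label. The prior and the conditional law of each vote are known. Let $r=\Phi(-z)$ be the optimal error that the same experts would attain under full independence, let $L=\log(1/r)$, and let $\varphi=\Phi'$ be the standard normal density. We prove that, as $k/L\to\infty$, the minimax error of the worst such committee is
\[
r+\frac{\pi^2}{6}\cdot\frac{z\varphi(z)}{k}+o\Big(\frac{rL}{k}\Big).
\]
The upper bound is uniform in the prior and in the number and quality of the experts. It is attained by an explicit randomization of the Naive Bayes rule. The lower bound holds even for an aggregator who knows the joint law. Naive Bayes itself can lose order $k^{-1/2}$. As a consequence, the worst-case Le Cam deficiency of $k$-wise independent votes relative to independent ones is asymptotic to $\pi^2/(6k\sqrt{2\pi\e})$.
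\end{abstract}

\section{Introduction}

A hidden bit $Y$ equals $1$ with probability $\theta\in(0,1)$, and $n$ experts report on it. The vote $X_i$ takes values in a finite set. It has law $P_i$ when $Y=1$ and law $Q_i$ when $Y=0$, and both laws have full support. For binary votes, $P_i(1)$ is the sensitivity and $Q_i(0)$ is the specificity. We call the data $\theta,(P_i),(Q_i)$ a \emph{committee}, and we assume that the aggregator knows them.

If the votes are independent given $Y$, their conditional laws are $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$. The optimal prediction is then the Naive Bayes rule $\pred{\ell\ge0}$, where
\[
\ell=\log\frac{\theta}{1-\theta}+\sum_{i=1}^n\ell_i(X_i),
\qquad
\ell_i=\log\frac{P_i}{Q_i}.
\]
Its error probability is \citep[Theorem 1]{KA}
\begin{equation}\label{eq:r}
r=\nrm{\theta P\wedge(1-\theta)Q}_1 .
\end{equation}

Here we assume only that every $k$ of the votes are independent given $Y$. We ask how close to $r$ the aggregator can still come, and with which rule. For $k\gg\log(1/r)$ we find the worst-case loss, including its leading constant, and a rule that attains it.

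\paragraph{Motivation.}
Estimates of \eqref{eq:r} describe a committee only if its members are jointly independent given $Y$. \citet{BK} identify independence as the one seriously restrictive assumption of the model. It constrains exponentially many probabilities, whereas $k$-wise independence concerns small groups of experts. Good committees have small $r$, so a useful guarantee under the weaker assumption should be relative to $r$ and should not deteriorate with $n$.

\paragraph{Definitions.}
Write $\bar\theta=1-\theta$ and $\tv{\cdot}=\frac12\nrm{\cdot}_1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Given $r\in(0,1/2]$, define $L\ge\log2$ and $z\ge0$ by
\[
r=\e^{-L}=\Phi(-z).
\]
The usual normal tail bounds give $\varphi(z)\asymp r\sqrt L$ and $z\varphi(z)\le2rL$. As $r\to0$, we have $z\sim\sqrt{2L}$ and $\varphi(z)\sim r\sqrt{2L}$.

For a product measure $P$, let $\D_k(P)$ be the set of laws that agree with $P$ on every set of at most $k$ coordinates. A \emph{rule} $f$ maps the votes to a probability of predicting $1$. Under conditional laws $P',Q'$, its error is
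\[
\err(f;P',Q')=\theta\,\E_{P'}[1-f]+\bar\theta\,\E_{Q'}[f].
\]
The symbols $r,L,z,\ell$ always refer to the product measures. We put $\sinc x=\sin(\pi x)/(\pi x)$ and $\widehat F(\xi)=\int F(x)\e^{-\ii\xi x}dx$. For complex $W$, $\Var W=\E|W-\E W|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Background and related work}

For independent experts, $r$ was estimated by \citet{BK}, \citet{GLZ} and \citet{MTJ}. \citet{KA} treated asymmetric experts and general priors, and their paper is our starting point. The complementary quantity $\tv{P-Q}$ has since been characterized up to constant factors \citep{Smirnov,AKVZ}. Dependence among experts has been modeled by latent variables \citep{Jaffe}. It has also been treated adversarially: \citet{EMG} and \citet{RFT} study minimax classification given low-order marginals, and \citet{ABTZ} study arbitrarily correlated voters.

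The closest results come from pseudorandomness. \citet{BGP} showed that $k$-wise independence determines the bias of the majority of fair bits to within $O(k^{-1/2})$. \citet{DGJSV} extended this to all halfspaces at the cost of a logarithm, and \citet{DKN} gave a Fourier-analytic approach. \citet{GOWZ} allowed other product measures, with bounds that depend on the smallest atom. For small probabilities, \citet{SSS} preserve Chernoff-type upper bounds, and \citet{DIKL} approximate a Gaussian threshold at level $t$ to constant relative error with degree $O(t^6)$. Such results control the performance of a fixed threshold rule. Theorem~\ref{thm:nb} shows that no analysis of the Naive Bayes threshold can give a loss below order $k^{-1/2}$.

We use several known ideas. Our rule is built from an interpolating function of \citet{Vaaler}, which goes back to Beurling. Lemma~\ref{lem:maj} is a variant of the weighted majorants of \citet{GV}. \citet{GKM} proved that limited independence preserves expectations of products with small total variance; Lemma~\ref{lem:band} finds the precise range that we need. Step 2 of Proposition~\ref{prop:ind} is in the spirit of the local tail bounds of \citet{DL} and \citet{KK}. The later steps use Stein's exchangeable pairs and the Fourier proof of the Choquet--Deny theorem. The passage from matching moments to $k$-wise independent bits is as in \citet{BGP}.

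\section{Main results}

We first describe the rule. Vaaler's function, normalized to take values in $[0,1]$, is
\[
\Psi(x)=\frac12+\frac{\sin^2\pi x}{2\pi^2}\Bigg(\frac2x+\sum_{j\in\Z\setminus\{0\}}\frac{\sgn j}{(x-j)^2}\Bigg).
\]
It tends to $0$ at $-\infty$ and to $1$ at $+\infty$. For $k>L$, put
\[
\omega=\sqrt{L/k},\qquad \eps=\omega^{1/3},\qquad
V(\xi)=\sum_{i=1}^n\Var_{Q_i}\big(\e^{\ii\xi\ell_i}\big).
\]
Let $h$ be the smallest number in $[k^{-2},\infty)$ such that
\begin{equation}\label{eq:h}
V(\xi)\le(1-\eps)k/2\qquad\text{for all }0\le\xi\le\pi/h .
\end{equation}
The rule randomizes Naive Bayes in close decisions:
\[
f_k=
\begin{cases}
\Psi(\ell/h),&|\ell|\le1,\\
\pred{\ell>0},&|\ell|>1.
\end{cases}
\]

\begin{theorem}\label{thm:ub}
As $L/k\to0$, uniformly over all committees and all $P'\in\D_k(P)$, $Q'\in\D_k(Q)$,
\[
\err(f_k;P',Q')\le r+\frac{\pi^2}{6}\cdot\frac{z\varphi(z)}k+o\Big(\frac{rL}k\Big).
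\]
In particular, there is an absolute constant $C$ such that $k\ge CL$ implies
\[
\err(f_k;P',Q')\le(1+4L/k)\,r.
\]
\end{theorem}

Thus, for $k\ge CL$, every upper bound on $r$ carries over to $k$-wise independent experts at the cost of a factor $1+4L/k$. This includes the balanced-accuracy bound of \citet[Theorem 2]{KA}.

No rule has a better leading term, even one that is tailored to the joint law.

\begin{theorem}\label{thm:lb}
There is an absolute constant $C$ with the following property. For every $r\in(0,1/2)$ and $k\ge CL$, there is a committee with $\theta=1/2$, $P=\Ber(p)^{\otimes n}$ and $Q=\Ber(1-p)^{\otimes n}$ whose error \eqref{eq:r} is $r$, and there are $P'\in\D_k(P)$, $Q'\in\D_k(Q)$, such that
\[
\min_f\,\err(f;P',Q')\ge r+\frac{\pi^2}{6}\cdot\frac{z\varphi(z)}k-Cr\Big(\frac Lk\Big)^{3/2}.
\]
\end{theorem}

The unmodified rule does much worse.

\begin{theorem}\label{thm:nb}
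In the setting of Theorem~\ref{thm:lb}, one can instead choose $n$ odd and $P'\in\D_k(P)$, $Q'\in\D_k(Q)$ so that Naive Bayes, which is then a majority vote without ties, has error at least
\[
r+\frac{\pi\varphi(z)}{\sqrt{2k}}-\frac{CrL}k .
\]
\end{theorem}

To compare the two rules, suppose that $r\le1/4$ and that we want error at most $(1+\gamma)r$, with $\gamma\to0$. Since $\D_k$ shrinks as $k$ grows, Theorems~\ref{thm:ub} and~\ref{thm:lb} show that the least order of independence that suffices for all committees is
\[
k\sim\frac{\pi^2z\varphi(z)}{6r\gamma}\asymp\frac{L}{\gamma}.
\]
By Theorem~\ref{thm:nb}, Naive Bayes needs $k\ge cL/\gamma^2$.

\begin{remark}
For a large committee of identical weak experts with $\theta=1/2$, $z$ is proportional to $\sqrt n$. Dismissing a small fraction $t$ of them raises the error by about $tz\varphi(z)/2$. The price of $k$-wise independence is therefore that of losing a fraction $\pi^2/(3k)$ of such a committee.
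\end{remark}

Our last result has no restriction on $r$. It says that $k$-wise independent votes can be converted into nearly independent ones without access to $Y$.

\begin{theorem}\label{thm:tv}
Let $c_0=\pi^2/(6\sqrt{2\pi\e})\approx0.398$. As $k\to\infty$, the following holds uniformly over product measures $P,Q$ as above and over $P'\in\D_k(P)$, $Q'\in\D_k(Q)$. There is a Markov kernel $M$, depending on these four measures, with
\[
\max\big\{\tv{MP'-P},\tv{MQ'-Q}\big\}\le\frac{c_0+o(1)}k .
\]
Moreover,
\[
\tv{P'-Q'}\ge\tv{P-Q}-\frac{2c_0+o(1)}k .
\]
The constant $c_0$ is optimal in both inequalities.
\end{theorem}

\paragraph{Tightness and limitations.}
The laws in Theorem~\ref{thm:lb} concentrate the vote count near a coarse lattice that contains the tie. This is why Vaaler's function appears: it makes the Bayes decision at every nonzero integer. Our bounds are sharp for the worst committee with a given $r$, and particular committees can lose less. For instance, the minimax error equals $r$ when $n\le k$. The $o(\cdot)$ term in Theorem~\ref{thm:ub} comes from a compactness argument, and we give no rate for it. We do not determine the minimax error when $k=O(L)$.

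\paragraph{Algorithmic aspects.}
The exact minimax rule solves a linear program of size exponential in $n$. In contrast, $f_k$ uses only the score $\ell$ and the number $h$. For binary experts with sensitivities $\psi_i$ and specificities $\eta_i$, the function in \eqref{eq:h} is
\[
V(\xi)=4\sum_{i=1}^n\eta_i(1-\eta_i)\sin^2\Big(\frac\xi2\log\frac{\psi_i\eta_i}{(1-\psi_i)(1-\eta_i)}\Big).
\]

\section{Proofs}

Lemmas~\ref{lem:hel}--\ref{lem:tilt} are proved in Section~\ref{sec:aux}. We often use \eqref{eq:r} in the form
\begin{equation}\label{eq:rQ}
r=\bar\theta\,\E_Q\min\{1,\e^{\ell}\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ub}}

Throughout, $\omega$ is smaller than a suitable absolute constant. Then $k$ is large, because $L\ge\log2$, and $h\le C\omega$ by Lemma~\ref{lem:hel}(c). The first claim is the sum of Propositions~\ref{prop:dep} and~\ref{prop:ind} below. The second follows because $z\varphi(z)\le2rL$ and $\pi^2/3<4$.

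We begin by finding the frequencies at which limited independence determines a characteristic function.

\begin{lemma}\label{lem:band}
Let $d\ge1$, $Q'\in\D_{2d+2}(Q)$ and $0<\gamma<1$. Let $S=\sum_iS_i(X_i)$ be real, with $\sigma^2=\Var_QS$. If
$\sum_i\Var_{Q_i}(\e^{\ii tS_i})\le(1-\gamma)d$ for all $0\le t\le|\xi|/2$, then
\[
\big|\E_{Q'}\e^{\ii\xi S}-\E_Q\e^{\ii\xi S}\big|\le2|\xi|\sigma\sqrt{d+1}\;\e^{-\gamma^2d/4}.
\]
\end{lemma}

\begin{proof}
We may take $\xi\ge0$. Write $g=\sum_{A\subseteq\{1,\dots,n\}}g_A$ for the orthogonal (Hoeffding) decomposition in $L^2(Q)$. Let $\Pi_j$ project onto the components with $|A|=j$, and let $\Pi=\sum_{j\le d}\Pi_j$. Multiplication by $S$ changes the level $j$ by at most one, so
\[
\Pi S-S\Pi=\Pi_dS\Pi_{d+1}-\Pi_{d+1}S\Pi_d .
\]
For $|A|=d+1$, the $A$-component of $S\Pi_dg$ is $\sum_{i\in A}(S_i-\E S_i)g_{A\setminus\{i\}}$. By Cauchy--Schwarz, the operator $\Pi_{d+1}S\Pi_d$ has norm at most $\sigma\sqrt{d+1}$. So does its adjoint $\Pi_dS\Pi_{d+1}$.

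Let $g^t=\e^{\ii tS}$, where $0\le t\le\xi/2$. This is a product of independent factors of modulus one. Hence $\nrm{\Pi_jg^t}^2=\P(N=j)$, where $N$ is a sum of independent Bernoulli variables with means $\Var(\e^{\ii tS_i})$. Chernoff's bound gives $\P(N\ge d)\le\e^{-\gamma^2d/2}$. Therefore $q^t=(\Pi S-S\Pi)g^t$ satisfies
\[
\nrm{q^t}_{L^2(Q)}\le\sigma\sqrt{d+1}\;\e^{-\gamma^2d/4}=:\zeta .
\]
The function $q^t$ has levels at most $d+1$, so it has the same norm in $L^2(Q')$.

Put $p^t=\Pi g^t$. Pointwise, $p^0=1$ and
$\frac{d}{dt}(\e^{-\ii tS}p^t)=\ii\,\e^{-\ii tS}q^t$.
Integrating and applying Minkowski's inequality gives $\nrm{p^t-g^t}\le t\zeta$ in both $L^2(Q)$ and $L^2(Q')$. Also $\nrm{p^t}\le1$ in both spaces. Under either law, the expectations of $(g^t)^2$ and $(p^t)^2$ thus differ by at most $2t\zeta$. Finally, $(p^t)^2$ has the same expectation under the two laws. Take $t=\xi/2$.
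\end{proof}

\begin{proposition}\label{prop:dep}
For $P'\in\D_k(P)$ and $Q'\in\D_k(Q)$,
\[
\err(f_k;P',Q')\le\err(f_k;P,Q)+C\omega^3r.
\]
\end{proposition}

\begin{proof}
We bound $\bar\theta(\E_{Q'}-\E_Q)f_k$. The term for $Y=1$ is symmetric, since changing the sign of $\ell$ turns $f_k$ into $1-f_k$. The only difference is that $V$ is defined through $Q$. By Lemma~\ref{lem:hel}(b), using $P$ instead changes $\sqrt V$ by at most $C\sqrt L$, which is absorbed in \eqref{eq:slack}.

Let $\beta=\omega^{-1/2}$ and $\tau=2\pi/h+8\pi\beta\le Ck^2$. Let $R$ be the least even integer with $R\ge\omega k=L/\omega$. As $\omega\to0$,
\begin{equation}\label{eq:scales}
L+\log k=o(R),\qquad R=o(\eps^2k).
\end{equation}

\emph{Step 1: separating the strong votes.}
Call the vote $X_i$ \emph{strong} if $|\ell_i(X_i)|>1$. Let $B$ record the positions and values of the strong votes, and let $N$ be their number. Put
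\[
S_i=\ell_i\pred{|\ell_i|\le1},\qquad T=\sum_i(S_i-\E_QS_i).
\]
Then $\ell=t_B+T$, where $t_B$ depends only on $B$. By Lemma~\ref{lem:hel}(a), $\E_QN$ and $\Var_QT$ are at most $CL$. The summands of $T$ are bounded by $2$, so $\E_Q\e^{\pm T}\le\e^{CL}$. Since $R\le k$ and $T^R\le(R/\e)^R\e^{|T|}$, under both $Q$ and $Q'$ we have
\begin{equation}\label{eq:Ttail}
\P(|T|>R)\le R^{-R}\,\E_QT^R\le2\e^{CL-R}\le\e^{-R/2}.
\end{equation}

We claim that for every complex function $g$ with $|g|\le1$,
\begin{equation}\label{eq:fool}
\big|(\E_{Q'}-\E_Q)\,g(B)\e^{\ii\xi T}\big|\le\e^{-c\eps^2k},\qquad|\xi|\le\tau .
\end{equation}
For $0\le t\le\tau/2$, the triangle inequality, \eqref{eq:h} and Lemma~\ref{lem:hel}(c) give
\begin{equation}\label{eq:slack}
\Big(\sum_i\Var_{Q_i}\e^{\ii tS_i}\Big)^{1/2}
\le\sqrt{V(t)}+2\sqrt{\E_QN}
\le\sqrt{(1-\eps)k/2}+C\beta\sqrt L .
\end{equation}
Let $m=\lceil\eps k/4\rceil$ and $d=\lfloor(k-m)/2\rfloor-1$. Since $\beta\sqrt L=\sqrt{\omega k}=o(\eps\sqrt k)$, the square of \eqref{eq:slack} is at most $(1-\eps/3)d$.

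Let $B^A$ be the record of the strong votes whose positions lie in $A$, and put
\[
g^{[A]}=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}g(B^{A'}).
\]
Then $g(B)=\sum_Ag^{[A]}$. Each $g^{[A]}$ depends only on $X_A$, is bounded by $2^{|A|}$, and vanishes unless all votes in $A$ are strong. Hence $\sum_A\E_Q|g^{[A]}|\le\e^{2\E_QN}$.

If $|A|<m$, then under $Q'$, given $X_A$, the other votes are $(2d+2)$-wise independent with their original marginals. Lemma~\ref{lem:band} applies to them with $\gamma=\eps/3$. The sets with $|A|<m$ therefore contribute at most $Ck^3\e^{CL}\e^{-\eps^2d/36}$ to \eqref{eq:fool}.

The sum of the remaining $g^{[A]}$ vanishes when $N<m$. When $N\ge m$, its modulus is at most
\[
1+\sum_{j<m}2^j\binom Nj\le3^m\binom Nm,
\]
because $\binom Nj\le\binom Nm\binom mj$. Under either law, the right side has mean at most $(3\e\,\E_QN/m)^m\le\e^{-m}$. Together with \eqref{eq:scales}, this proves \eqref{eq:fool}.

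\emph{Step 2: a majorant.}
Under $Q$, given $B=b$, the score $\ell$ is a constant plus a sum of independent $[-1,1]$-valued variables. Lemma~\ref{lem:tilt} provides $a_b\in[-1,1]$ with
\begin{equation}\label{eq:tilt}
\E_Q\Big[\frac{\e^{a_b\ell}}{1+\ell^2}\,\Big|\,B=b\Big]\le C\,\E_Q\big[\e^{-|\ell|}\,\big|\,B=b\big].
\end{equation}
Let $\chi_b$ be the function of Lemma~\ref{lem:maj} with $\alpha=a_b/\beta$. Let $\kappa$ be the convolution of $\boldsymbol 1_{[-2R,2R]}$ with the $N(0,R)$ density. Then $\kappa$ is entire, $0\le\kappa\le1$ on $\R$, and $\kappa\ge1-2\e^{-R/2}$ on $[-R,R]$. Also $|\kappa(t+\ii y)|\le\kappa(t)\e^{y^2/(2R)}$. Define
\[
F_b(t)=
\begin{cases}
\big(\Psi(\frac{t_b+t}h)+h^3\big)\,\chi_b\big(\beta(t_b+t+1)\big)\,\kappa(t),&|t_b|\le R+1,\\[2pt]
\pred{t_b>0}\,\kappa(t),&|t_b|>R+1 .
\end{cases}
\]
Lemma~\ref{lem:psi}(a) gives
\[
\Psi(\ell/h)\pred{\ell\ge-1}\le f_k\le\big(\Psi(\ell/h)+h^3\big)\pred{\ell\ge-1}.
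\]
It also gives
\[
\big(\Psi(\ell/h)+h^3\big)\sinc^6\big(\beta(\ell+1)\big)\le\frac{C\omega^3}{1+\ell^2}.
\]
Indeed, for $\ell\le-1/2$ the first factor is at most $Ch^3$ and the second is at most $C/(1+\ell^2)$. For $\ell>-1/2$ the second factor is at most $C\beta^{-6}/(1+\ell^2)$. Note also that $f_k=\pred{t_B>0}$ when $|t_B|>R+1$ and $|T|\le R$. By Lemma~\ref{lem:maj}, we conclude that
\begin{align}
f_k&\le F_B(T)+2\e^{-R/2}+\pred{|T|>R},\label{eq:lowF}\\
F_B(T)&\le f_k+h^3\pred{\ell\ge-1}+C\omega^3\frac{\e^{a_B\ell}}{1+\ell^2}+\pred{|T|>R}.\label{eq:upF}
\end{align}

\emph{Step 3: comparing expectations.}
The growth bounds for $\Psi$, $\chi_b$ and $\kappa$ give
\[
\int|F_b(t+\ii y)|\,dt\le\e^{CR}\e^{(2\pi/h+6\pi\beta)|y|},\qquad|y|\le R,
\]
and $F_b$ decays rapidly in this strip. Shifting the Fourier integral to $y=\pm R$ yields
\[
|\widehat F_b(\xi)|\le\e^{CR}\min\big\{1,\e^{-(|\xi|-\tau+2\pi\beta)R}\big\}.
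\]
Now use Fourier inversion, applying \eqref{eq:fool} to $b\mapsto\widehat F_b(\xi)$ for each $|\xi|\le\tau$. We obtain
\[
|(\E_{Q'}-\E_Q)F_B(T)|\le\e^{CR}\big(\tau\e^{-c\eps^2k}+\e^{-2\pi\beta R}\big)\le\e^{-R}.
\]
Take expectations in \eqref{eq:lowF} under $Q'$ and in \eqref{eq:upF} under $Q$. By \eqref{eq:Ttail} and \eqref{eq:tilt},
\[
\bar\theta(\E_{Q'}-\E_Q)f_k
\le C\omega^3\,\bar\theta\,\E_Q\big[\pred{\ell\ge-1}+\e^{-|\ell|}\big]+C\e^{-R/2}.
\]
This is at most $C\omega^3r$, by \eqref{eq:rQ} and \eqref{eq:scales}.
\end{proof}

It remains to find the cost of randomizing when the experts are independent. The score need not be spread evenly at scale $h$; it may, for example, live on a lattice. We show that a lattice forces $h$ to be smaller, by enough to compensate.

\begin{proposition}\label{prop:ind}
As $\omega\to0$, uniformly over committees,
\[
\Delta:=\err(f_k;P,Q)-r\le\frac{\pi^2}6\cdot\frac{z\varphi(z)}k+o(\omega^2r).
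\]
\end{proposition}

\begin{proof}
It suffices to show that every sequence of committees and orders $k$ with $\omega\to0$ has a subsequence along which the bound holds. We index the sequence by $k$ and pass to subsequences freely. Since $k=L/\omega^2$, any quantity that is exponentially small in $k$ is $o(\omega r)$. Expectations are under $Q$ unless stated otherwise. We shall use that, for random variables $W$ and $\Xi\in[0,1]$ and numbers $y$ and $\lambda>0$,
\begin{equation}\label{eq:level}
\E[W\Xi]\le y\,\E\Xi+\E(W-y)_+\le y\,\E\Xi+\lambda^{-1}\E\e^{\lambda(W-y)}.
\end{equation}

\emph{Step 1: rescaling.}
Let $x=\ell/h$, and let $\mu_k$ be $\bar\theta/(\omega r)$ times the law of $x$. With $G(t)=|t|(1-\Psi(|t|))$ we have
\begin{equation}\label{eq:Delta}
\Delta=\bar\theta\,\E\big[|\e^\ell-1|\,|f_k-\pred{\ell>0}|\big]
=h\omega r\int_{|t|\le1/h}\frac{\e^{ht}-1}{ht}\,G(t)\,d\mu_k(t).
\end{equation}
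By Lemma~\ref{lem:psi}(a), $G(t)\le C/(1+t^2)$. In particular $\Delta\le Ch\bar\theta Q(|\ell|\le1)\le Chr$, which settles the case $h=k^{-2}$. Assume from now on that $h>k^{-2}$. Minimality of $h$ then gives
\begin{equation}\label{eq:edge}
V(\pi/h)=(1-\eps)k/2 .
\end{equation}

Let $X'$ be an independent copy of $X$, and put $D_i=(\ell_i(X_i)-\ell_i(X_i'))/h$. These variables are independent and symmetric, and $V(\xi/h)=\sum_i\E(1-\cos\xi D_i)$. Swapping $X_i$ and $X_i'$ shows that
\begin{equation}\label{eq:swap}
(x,D_i)\ \text{ and }\ (x-D_i,-D_i)\ \text{ have the same law.}
\end{equation}

\emph{Step 2: a uniform local bound.}
We show that
\begin{equation}\label{eq:local}
\mu_k([t,t+1])\le C,\qquad|t|\le1/h .
\end{equation}
Let $\tilde D_i$ be $D_i$ clipped to $[-1,1]$, and put $W=\sum_i\tilde D_i$ and $U=\sum_i\E\tilde D_i^2$. By \eqref{eq:edge}, $U\ge ck$. Averaging \eqref{eq:h} over $\xi$ gives $\sum_i\E(1-\sinc D_i)\le k/2$, so $U\le Ck$.

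Let $g(y)=1/(1+\e^{t-y})$. This function is increasing and $|(\log g')'|\le1$. Using \eqref{eq:swap}, and then Chernoff's bound for $\sum_i\tilde D_i^2$, we get
\[
\E[Wg(x)]=\frac12\sum_i\E\big[\tilde D_i\,(g(x)-g(x-D_i))\big]
\ge c\,\E\Big[g'(x)\sum_i\tilde D_i^2\Big]
\ge\frac{cU}2\big(\E g'(x)-\e^{-U/8}\big).
\]
On the other hand, $g(x)\le\min\{1,\e^{\ell-ht}\}$, so $\bar\theta\,\E g(x)\le\e r$ by \eqref{eq:rQ}. Also $\E\e^{\omega W}\le\e^{\omega^2U}\le\e^{CL}$. Apply \eqref{eq:level} with $\lambda=\omega$ and $y=(C+1)L/\omega$. This gives
$\bar\theta\,\E[Wg(x)]\le CrL/\omega=Ck\omega r$.
Hence $\bar\theta\,\E g'(x)\le C\omega r$, which implies \eqref{eq:local}.

By \eqref{eq:Delta} and \eqref{eq:local}, $\Delta\le Ch\omega r$. We are done if $h/\omega\to0$, so assume that
\[
h/\omega\to u\in(0,\infty).
\]

\emph{Step 3: passing to the limit.}
By \eqref{eq:local}, we may assume that $\mu_k$ converges vaguely to a measure $\mu$ whose mass on unit intervals is uniformly bounded. The decay of $G$ then gives
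\begin{equation}\label{eq:limit}
\frac{\Delta}{\omega^2r}\to u\int G\,d\mu .
\end{equation}
Define symmetric measures $K_k(dy)=\frac1{2k}\sum_iy^2\,\P(D_i\in dy)$. By Lemma~\ref{lem:hel}(a),
\[
\sum_i\E\min\{D_i^2,h^{-2}\}\le CL/h^2=O(k).
\]
So we may assume that $K_k$ converges vaguely to a measure $K$ of finite mass $s^2$. The same bound shows that $k^{-1}\sum_i\P(|D_i|>A)=O(A^{-2})$ for $A\le1/h$. Consequently
\[
\frac{V(\xi/h)}k\to v(\xi):=\int\frac{2(1-\cos\xi y)}{y^2}\,dK(y),
\]
where the integrand is $\xi^2$ at $y=0$. By \eqref{eq:edge}, $v(\pi)=1/2$, and so $s>0$.

Fix a continuous even function $\varrho:\R\to[0,1]$ of compact support with $s_\varrho^2:=\int\varrho\,dK>0$. Put
\[
Z=\sum_i\E\big[\varrho(D_i)D_i\mid X_i\big].
\]
The summands are independent, centered and uniformly bounded. The two projections of an antisymmetric function of $(X_i,X_i')$ onto its arguments are orthogonal and have equal norms. Therefore
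\begin{equation}\label{eq:varZ}
\Var Z\le\frac12\sum_i\E\big[\varrho(D_i)^2D_i^2\big]\le(s_\varrho^2+o(1))k .
\end{equation}

Let $F$ be smooth with $F''$ of compact support, and put $F[t,y]=2\int_0^1(1-a)F''(t-ay)\,da$. By \eqref{eq:swap}, $\E[\varrho(D_i)(F(x-D_i)-F(x))]=0$. Taylor's formula turns this into
\[
\E[ZF'(x)]=k\,\E\Lambda_k(x),\qquad
\Lambda_k(t)=\frac1{2k}\sum_i\varrho(D_i)D_i^2\,F[t,D_i].
\]
The random functions $\Lambda_k$ vanish outside a fixed compact set. Their suprema and Lipschitz constants are at most a fixed multiple of $k^{-1}\sum_i\varrho(D_i)D_i^2$. This last sum, and each $\Lambda_k(t)$, has bounded mean and consists of independent terms of size $O(1/k)$ with total variance $O(1/k)$.

Apply Bernstein's inequality to that sum and to $\Lambda_k(t)$ on a finite net of values of $t$. Outside an event of exponentially small probability, $\Lambda_k$ is then within any prescribed uniform distance of
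\[
\Lambda(t)=\int\varrho(y)F[t,y]\,dK(y).
\]
By Cauchy--Schwarz, the exceptional event contributes $o(\omega r)$ to $\E\Lambda_k(x)$. We conclude that
\begin{equation}\label{eq:stein}
\frac{\bar\theta\,\E[ZF'(x)]}{k\omega r}\to\int\Lambda\,d\mu .
\end{equation}

The same construction can be carried out under $P$, with $\theta$ in place of $\bar\theta$. It produces a sum $Z^P$ in place of $Z$. The limit $\mu$ is unchanged, since the new measures are $\e^{ht}d\mu_k(t)$. The function $v$ is unchanged by Lemma~\ref{lem:hel}(b). So is $K$, because $v''(\xi)=2\int\cos(\xi y)\,dK(y)$ determines it. Thus \eqref{eq:varZ} and \eqref{eq:stein} hold for $Z^P$ with the same right sides.

\emph{Step 4: the limit is uniform or periodic.}
Let $F$ itself have compact support. Then $\bar\theta\,\E|F'(x)|=O(\omega r)$. For each fixed $\gamma>0$, the quantity $\E[|Z|\pred{|Z|>\gamma k}]$ is exponentially small. Hence the left side of \eqref{eq:stein} tends to $0$, and $\int\Lambda\,d\mu=0$.

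We have $\widehat\Lambda=-v_\varrho\widehat F$, where $v_\varrho$ is the smooth function defined like $v$ with $\varrho\,dK$ in place of $dK$. Therefore $v_\varrho\widehat\mu=0$ as a tempered distribution. Letting $\varrho\uparrow1$ shows that $\widehat\mu$ is supported on $\{v=0\}$. This set is a closed subgroup of $\R$ that does not contain $\pi$. So it is either $\{0\}$, in which case we put $w=0$, or $(2\pi/w)\Z$ for some $w>0$. In the second case $K$ is carried by $w\Z\setminus\{0\}$.

Convolve $\mu$ with a Schwartz function whose Fourier transform has compact support. The result is a bounded function with finite spectrum, so it is a trigonometric polynomial with frequencies in $\{v=0\}$. Using an approximate identity of such functions, we see that $\mu$ is a multiple of Lebesgue measure if $w=0$, and is $w$-periodic otherwise. Let $\rho$ be its mass per unit length.

Since $|\sinc(jw/2)|\le|\sinc(w/2)|$ for integers $j\ne0$, in both cases
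\[
\frac12=v(\pi)=\pi^2\int\sinc^2(y/2)\,dK(y)\le\pi^2s^2\sinc^2(w/2).
\]
With $\Gamma$ as in Lemma~\ref{lem:psi}(b), it follows that
\begin{equation}\label{eq:Gmu}
\int G\,d\mu\le\rho\,\Gamma(w)\le\frac{\rho}{12\sinc^2(w/2)}\le\frac{\pi^2}6\rho s^2 .
\end{equation}

\emph{Step 5: two Gaussian comparisons.}
We may assume that $L$ converges in $[\log2,\infty]$, and that
\[
\frac{\varphi(z)}{r\sqrt L}\to\nu_1,\qquad\frac z{\sqrt L}\to\nu_2 .
\]
Consider the joint law of $Y$ and the conditionally independent votes. Suppose that, given $Y$, a variable $W$ is a sum of independent centered terms of size $O(k^{-1/2})$ with total variance at most $1+o(1)$. Then:
\begin{enumerate}
\item[(i)] if $\Xi\in[0,1]$ and $\E\Xi\le(1+o(1))r$, then $\E[W\Xi]\le(\nu_1+o(1))r\sqrt L$;
\item[(ii)] if $a>0$ is fixed and $\P\big(W\ge(a-o(1))\sqrt L\big)\ge r$, then $a\le\nu_2$.
\end{enumerate}
If $L$ is bounded, Lindeberg's theorem shows that all conditional limit laws of $W$ are centered normal with variance at most one. This gives (ii). By uniform integrability it also gives $\E(W-z)_+\le\varphi(z)-zr+o(1)$, and (i) follows from \eqref{eq:level} with $y=z$.

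If $L\to\infty$, then $\nu_1=\nu_2=\sqrt2$. For $\lambda=O(\sqrt L)$ we have $\lambda k^{-1/2}\to0$, so $\log\E\e^{\lambda W}\le(1+o(1))\lambda^2/2$. Now (ii) follows from Markov's inequality. For (i), use \eqref{eq:level} with $\lambda=\sqrt{2L}$ and $y=(1+\gamma)\lambda$, where $\gamma>0$ is arbitrarily small.

\emph{Step 6: bounding $\rho$ and $u$.}
Let $F''$ be a smooth probability density of compact support. If $w>0$, convolve it with the uniform density on $[0,w]$. Every translate of $F''$ then has $\mu$-integral $\rho$, so the limit in \eqref{eq:stein} is $\rho s_\varrho^2$. Take $F'$ to increase from $0$ to $1$, and set
\[
(W,\Xi)=
\begin{cases}
\big(Z/(s_\varrho\sqrt k),\ F'(x)\big),&Y=0,\\
\big(-Z^P/(s_\varrho\sqrt k),\ 1-F'(x)\big),&Y=1 .
\end{cases}
\]
Here $\E\Xi$ is the error of the rule $F'(x)$. That rule differs from Naive Bayes only where $\ell=O(h)$, so $\E\Xi\le\e^{O(h)}r$. The two versions of \eqref{eq:stein} give $\E[W\Xi]=(2\rho s_\varrho+o(1))r\sqrt L$. Applying (i) and letting $\varrho\uparrow1$, we obtain
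\begin{equation}\label{eq:rho}
2\rho s\le\nu_1 .
\end{equation}

Next we use the single statistic $Z$, defined under $Q$, as a test. We have $\E_QZ=0$. A change of measure, antisymmetry and the mean value theorem give
\begin{align*}
\E_PZ&=\frac12\sum_i\E_Q\Big[\varrho(D_i)D_i\big(\e^{\ell_i(X_i)}-\e^{\ell_i(X_i')}\big)\Big]\\
&\ge\frac h2\sum_i\E_Q\Big[\varrho(D_i)D_i^2\,\e^{\ell_i(X_i)\wedge\ell_i(X_i')}\Big]
\ \ge\ (s_\varrho^2-o(1))hk .
\end{align*}
The last step holds because, for each fixed $\gamma>0$, the expected number of $i$ with $\ell_i<-\gamma$ is $O(L)=o(k)$. By Lemma~\ref{lem:hel}(b), the variance bound \eqref{eq:varZ} for $Z$ holds under $P$ as well.

The rule $\pred{Z\ge s_\varrho^2hk/2}$ errs with probability at least $r$. When it errs,
\[
\frac{(1-2Y)(Z-\E[Z\mid Y])}{s_\varrho\sqrt k}\ge\Big(\frac{us_\varrho}2-o(1)\Big)\sqrt L .
\]
Applying (ii) and letting $\varrho\uparrow1$, we obtain $us\le2\nu_2$. Combining this with \eqref{eq:limit}, \eqref{eq:Gmu} and \eqref{eq:rho} gives
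\[
\lim\frac\Delta{\omega^2r}\le\frac{\pi^2}6(\rho s)(us)\le\frac{\pi^2}6\nu_1\nu_2
=\frac{\pi^2}6\lim\frac{z\varphi(z)/k}{\omega^2r}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Define
\[
\delta=\frac{2\pi}{\sqrt{2k(1+2k^{-1/2})}},\qquad S_n=\frac{2\sum_{i\le n}X_i-n}{\sqrt n}.
\]
The next lemma says that $k$-wise independence allows $S_n$ to live almost entirely near $\delta\Z$.

\begin{lemma}\label{lem:lattice}
Fix $k\ge C$, $a\in\R$ and a finite set $I\subset\Z$. Let $n\to\infty$ along any sequence, with $\sqrt n(2p_n-1)\to a$. For $j\in I$, let $x_{n,j}$ be possible values of $S_n$ with $x_{n,j}\to j\delta$. For all large $n$, there is an exchangeable law in $\D_k(\Ber(p_n)^{\otimes n})$ under which
\[
\P(S_n=x_{n,j})\ge(1-2k^{-2})\,\delta\varphi(j\delta-a),\qquad j\in I.
\]
\end{lemma}

\begin{proof}
Let $H_j$ be the orthonormal Hermite functions. They satisfy $|H_j|\le1$ and $\widehat H_j=\sqrt{2\pi}(-\ii)^jH_j$. For $0<t<1$, Mehler's formula states that
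\[
\sum_{j\ge0}t^jH_j(\xi)^2=\frac1{\sqrt{\pi(1-t^2)}}\exp\Big(-\frac{1-t}{1+t}\xi^2\Big).
\]
Take $\frac{1-t}{1+t}=\gamma:=k^{-1/4}$. Then $t^{-k}\le\e^{2k\gamma(1+\gamma^2)}$ and $1-t^2\ge\gamma$. Since $(2\pi/\delta)^2=2k(1+2\gamma^2)$, every integer $m\ne0$ satisfies
\[
\sum_{j\le k}H_j(2\pi m/\delta)^2\le k^{1/8}\e^{-2k^{1/4}m^2}.
\]
For a polynomial $q$ of degree at most $k$, the function $F(x)=q(x+a)\varphi(x)$ is a combination of $H_0,\dots,H_k$ with coefficients bounded by $\nrm F_1$. Poisson summation and Cauchy--Schwarz give
\[
\Big|\delta\sum_{j\in\Z}F(j\delta-a)-\int F\Big|
\le\sum_{m\ne0}|\widehat F(2\pi m/\delta)|
\le Ck\e^{-k^{1/4}}\nrm F_1\le k^{-2}\nrm F_1 .
\]

Let $\mathcal N$ be the law $N(a,1)$, and let $\mathcal N_\delta$ put mass $\delta\varphi(j\delta-a)$ at each point $j\delta$. We have shown that $q\mapsto\int q\,d(\mathcal N_\delta-\mathcal N)$ has norm at most $k^{-2}$ on the polynomials of degree at most $k$ in $L^1(\mathcal N)$. By the Hahn--Banach theorem, it equals $\int qg\,d\mathcal N$ for some function $g$ with $|g|\le k^{-2}$. The measure
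\[
\mathcal N'=(1-2k^{-2})\,\mathcal N_\delta+\big(2k^{-2}-(1-2k^{-2})g\big)\,\mathcal N
\]
therefore has the same moments of orders $0,\dots,k$ as $\mathcal N$. Its second part is at least $k^{-2}\mathcal N$.

Remove from $\mathcal N'$ the atoms indexed by $I$. What remains is a positive measure of full support, so it integrates every nonzero nonnegative polynomial to a positive number. By separation, its moment vector is interior to the convex cone generated by the vectors $(1,x,\dots,x^k)$, $x\in\R$. It is then interior to the cone generated by finitely many of these vectors. This property survives small perturbations of the moment vector and of the finitely many points $x$.

Under $\Ber(p_n)^{\otimes n}$, the moments of $S_n$ converge to those of $\mathcal N$, and the possible values of $S_n$ become dense. Hence, for large $n$, there is a law on these values that has the required atoms at the $x_{n,j}$ and the same first $k$ moments as $S_n$. Draw $S_n$ from this law and arrange the ones uniformly at random. For $j\le k$, the probability that $j$ given bits all equal $1$ is determined by the $j$th factorial moment of the count, so it equals $p_n^j$. By inclusion--exclusion, the bits are $k$-wise independent.
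\end{proof}

For odd $n$, choose $p_n>1/2$ so that the majority of $n$ independent experts of accuracy $p_n$ errs with probability exactly $r$. By monotonicity and the central limit theorem, $\sqrt n(2p_n-1)\to z$. Apply Lemma~\ref{lem:lattice} to $p_n$ and to $1-p_n$, with the same points $x_{n,j}$. Call the resulting laws $P'$ and $Q'$. Both are uniform given $S_n$, so
\[
\min_f\err(f;P',Q')=\frac12\nrm{P'\wedge Q'}_1
\ge(1-2k^{-2})\,\frac\delta2\sum_{j\in I}\varphi(z+|j|\delta).
\]
By the Euler--Maclaurin formula,
\begin{equation}\label{eq:EM}
\frac\delta2\sum_{j\in\Z}\varphi(z+|j|\delta)
=r+\frac{\delta^2}{12}z\varphi(z)+O\Big(\delta^3\int_z^\infty|\varphi'''|\Big).
\end{equation}
The integral is at most $C(1+z)^3r\le CL^{3/2}r$, and $\delta^2/12=\frac{\pi^2}{6k}(1+O(k^{-1/2}))$. Choosing $I$ large, and then $n$ large, proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:nb}}

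Keep the same $p_n$. Obtain $P'$ from Lemma~\ref{lem:lattice} with $I=\{-J,\dots,0\}$ and $x_{n,0}=-1/\sqrt n$. Let $Q'$ be its image under flipping all the votes. For large $n$, the majority is wrong at all of the prescribed atoms. Its error is therefore at least
\[
(1-2k^{-2})\,\delta\sum_{j=0}^J\varphi(z+j\delta).
\]
By \eqref{eq:EM},
\[
\delta\sum_{j\ge0}\varphi(z+j\delta)=r+\frac\delta2\varphi(z)+O(rL/k).
\]
Since $\delta/2=\pi/\sqrt{2k}+O(1/k)$ and $\varphi(z)\le CrL$, it suffices to take $J$ large. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

For two hypotheses, Le Cam deficiency is determined by testing problems \citep{Torgersen}. In our notation, this says that
\begin{equation}\label{eq:torg}
\min_M\max\big\{\tv{MP'-P},\tv{MQ'-Q}\big\}
=\sup_{0\le\theta\le1}\Big(\nrm{\theta P'\wedge\bar\theta Q'}_1-\nrm{\theta P\wedge\bar\theta Q}_1\Big).
\end{equation}
The difference on the right vanishes for $\theta\in\{0,1\}$, so fix $\theta\in(0,1)$. If $L\le\sqrt k$, Theorem~\ref{thm:ub} bounds it by $(c_0+o(1))/k$, because $z\varphi(z)\le\varphi(1)$ and $rL\le1$.

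If $L>\sqrt k$, we claim that some rule has error at most $2\e^{-\sqrt k}$ under $P',Q'$. When $\min\{\theta,\bar\theta\}\le\e^{-\sqrt k}$, a constant rule does. Otherwise, replace each vote independently with probability $t$ by a uniformly random symbol. This preserves $k$-wise independence. As $t$ goes from $0$ to $1$, the quantity \eqref{eq:r} moves continuously from $r$ to $\min\{\theta,\bar\theta\}$. Stop when it equals $\e^{-\sqrt k}$, and apply Theorem~\ref{thm:ub} to the noisy committee.

This proves the first inequality. The second is the case $\theta=1/2$, since $\nrm{P\wedge Q}_1=1-\tv{P-Q}$. Theorem~\ref{thm:lb} with $z=1$, together with \eqref{eq:torg}, shows that $c_0$ is optimal in both. \qed

\subsection{Auxiliary Lemmata}\label{sec:aux}

\begin{lemma}\label{lem:hel}
Every committee satisfies the following.
\begin{enumerate}
\item[(a)] $\sum_i\E\min\{\ell_i^2,1\}\le CL$ under both $P$ and $Q$.
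\item[(b)] If $|g_i-\E_{Q_i}g_i|\le b$ for all $i$, then
\[
\Big(\sum_i\Var_{P_i}g_i\Big)^{1/2}\le\Big(\sum_i\Var_{Q_i}g_i\Big)^{1/2}+b\sqrt{2L}.
\]
The same holds with $P$ and $Q$ exchanged.
\item[(c)] $\sqrt V$ is subadditive, and $V(\xi)\le C(1+\xi^2)L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_i^2=\nrm{\sqrt{P_i}-\sqrt{Q_i}}_2^2$. Bounding the minimum in \eqref{eq:r} by the geometric mean gives $r\le\prod_i(1-H_i^2/2)$. Hence $\sum_iH_i^2\le2L$.

Part (a) follows from $\min\{y^2,1\}\le C(\e^{\pm y/2}-1)^2$. For (b), put $\tilde g_i=g_i-\E_{Q_i}g_i$. Then
\[
\sqrt{\Var_{P_i}g_i}\le\big\Vert\tilde g_i\sqrt{P_i}\big\Vert_2\le\big\Vert\tilde g_i\sqrt{Q_i}\big\Vert_2+bH_i,
\]
and we apply the triangle inequality in $\R^n$.

For (c), write $V(\xi)=\frac12\sum_i\E|\e^{\ii\xi(\ell_i(X_i)-\ell_i(X_i'))}-1|^2$. Subadditivity follows from that of $t\mapsto|\e^{\ii t}-1|$. Finally, $\Var(\e^{\ii\xi\ell_i})\le\E\min\{\xi^2\ell_i^2,4\}$, and (a) applies.
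\end{proof}

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(a)] $\Psi$ is entire, $\Psi(-x)=1-\Psi(x)$, and $|\Psi(x+\ii y)|\le\e^{2\pi|y|}$. For $x>0$,
\[
0\le1-\Psi(x)\le\tfrac12\sinc^2(x)\min\{1,1/(3x)\}.
\]
\item[(b)] Let $G(x)=|x|(1-\Psi(|x|))$. Put $\Gamma(0)=\int G$, and $\Gamma(w)=\sup_xw\sum_{j\in\Z}G(x+jw)$ for $w>0$. Then $\Gamma(w)\sinc^2(w/2)\le1/12$ for all $w\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetry is clear, and $\Psi$ is entire of exponential type $2\pi$ \citep{Vaaler}. The identity $\sum_j(x-j)^{-2}=\pi^2/\sin^2\pi x$ gives, for $x>0$,
\begin{align*}
1-\Psi(x)&=\frac{\sin^2\pi x}{2\pi^2}\Big(\frac1{x^2}+\sum_{j\ge1}\frac2{(x+j)^2}-\frac2x\Big)\\
&=\frac{\sin^2\pi x}{2\pi^2}\int_0^\infty\big(t\coth(t/2)-2\big)\e^{-xt}\,dt .
\end{align*}
The bounds on the real line follow from $0\le t\coth(t/2)-2\le\min\{t,t^2/6\}$. In particular $0\le\Psi\le1$ there, and the Phragm\'en--Lindel\"of principle gives the complex bound.

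For (b), note that $G$ is continuous and $0\le G\le\frac16\sinc^2$. Also $G(x)=|x|/2-x(\Psi(x)-1/2)$. By the Paley--Wiener theorem, the second term has spectrum in $[-2\pi,2\pi]$. Since $\widehat G$ is continuous, it follows that $\widehat G(\xi)=-1/\xi^2$ for $|\xi|\ge2\pi$. For $0<w\le1$, Poisson summation now gives
\[
w\sum_{j\in\Z}G(x+jw)=\int G-\frac{w^2}{2\pi^2}\sum_{m\ge1}\frac{\cos(2\pi mx/w)}{m^2}.
\]
The function $G$ vanishes on $\Z$, so the choice $w=1$, $x=0$ shows that $\int G=1/12$. The cosine series is at least $-\pi^2/12$. Hence $\Gamma(w)\le(1+w^2/2)/12$ for $0\le w\le1$. In this range, the product formula for the sine gives $\sinc^2(w/2)\le\e^{-\pi^2w^2/12}\le\e^{-w^2/2}$, which proves the claim.

For $w>1$, Poisson summation applied to $\sinc^2$ gives $6\Gamma(w)\le\sum_{m\in\Z}(1-|m|/w)_+$. This sum equals $3-2/w$ for $w\le2$ and is always at most $1+w$. So it is at most $w^2$. Therefore $\Gamma(w)\sinc^2(w/2)\le2/(3\pi^2)<1/12$.
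\end{proof}

\begin{lemma}\label{lem:maj}
For each $\alpha\in\R$ there is an entire function $\chi$ such that, for all real $x$ and $y$,
\[
0\le\chi(x)-\pred{x\ge0}\le2\e^{\alpha x}\sinc^6x,
\qquad
|\chi(x+\ii y)|\le1+2\e^{\alpha x+6\pi|y|}.
\]
\end{lemma}

\begin{proof}
Let $U$ be the sum of six independent standard logistic variables. Then $\E\e^{\zeta U}=\sinc^{-6}\zeta$ for $|\Re\zeta|<1$. The formulas
\[
H(\zeta)=
\begin{cases}
\sinc^6(\zeta)\,\E\big[\e^{\zeta U}\pred{U>\alpha}\big],&\Re\zeta<1,\\
1-\sinc^6(\zeta)\,\E\big[\e^{\zeta U}\pred{U\le\alpha}\big],&\Re\zeta>-1
\end{cases}
\]
agree on the overlap, so they define an entire function. Using the first for $\Re\zeta<0$ and the second for $\Re\zeta\ge0$, we get
\[
|H(\zeta)-\pred{\Re\zeta\ge0}|\le|\sinc\zeta|^6\e^{\alpha\Re\zeta}.
\]
Take $\chi(\zeta)=H(\zeta)+\e^{\alpha\zeta}\sinc^6\zeta$, and recall that $|\sinc\zeta|\le\e^{\pi|\Im\zeta|}$.
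\end{proof}

\begin{lemma}\label{lem:tilt}
Let $W$ be a constant plus a finite sum of independent $[-1,1]$-valued variables. Then there is an $a\in[-1,1]$ with
\[
\E\frac{\e^{aW}}{1+W^2}\le C\,\E\e^{-|W|}.
\]
\end{lemma}

\begin{proof}
Let $a$ minimize $\E\e^{aW}$ over $[-1,1]$. Let $\P_a$ be the law with density proportional to $\e^{aW}$. Under $\P_a$ the summands remain independent. Write $m$ and $\sigma^2$ for the mean and variance of $W$ under this law. Optimality of $a$ gives $am+|m|=0$.

If $\sigma>0$, the Berry--Esseen theorem shows that the distribution function of $W$ is within $2/\sigma$ of that of $N(m,\sigma^2)$. Hence every unit interval has $\P_a$-probability at most $C/(1+\sigma)$. Moreover $\P_a(|W-m|\le40)\ge c/(1+\sigma)$, by Berry--Esseen when $\sigma\ge20$ and by Chebyshev's inequality otherwise. The function $x\mapsto ax+|x|$ is $2$-Lipschitz and vanishes at $m$. Thus
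\[
\E_a\frac1{1+W^2}\le\frac C{1+\sigma},
\qquad
\E_a\e^{-aW-|W|}\ge\frac{c}{1+\sigma}.
\]
Multiplying both inequalities by $\E\e^{aW}$ gives the claim.
\end{proof}

\end{document}
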